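# Trading forecast length for computation in policy iteration for robust nonstationary Markov decision processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The policy iteration algorithm of Sinha and Ghate for robust nonstationary Markov decision processes (MDPs) lengthens its forecast one period at a time. It repeats a backward recursion at each length $m$, until some change of action appears to gain more than the tail bound $\tau_m$. We ask how far this step can be improved by any method that accesses the uncertainty sets only by solving inner problems. We count the inner problems solved over $M$ periods by a search that returns only improving changes and stops once a gain above $\theta\tau_m$ is guaranteed. Let $S$ be the number of states.

For $\theta\ge1$, a fixed discount factor and number of actions, $S\ge\max\{M,128\}$, and $M$ large compared with $1+\log\theta$, the optimal deterministic count is $\Theta(SM^2/(1+\log\theta))$. Randomization saves at most a factor $O(\log M)$. For $\theta<1$, $S\ge4$, and $\tau_M$ at most the one-period cost bound, the optimal count is
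$$\exp\Big(\Theta\Big(S(1-\theta)^2\log\tfrac1{\theta(1-\theta)}\Big)\Big)$$
up to polynomial factors, with or without randomization. Thus polynomial work lowers the threshold by a relative amount of order $1/\sqrt S$, and no further.

## 1 Introduction

Policy iteration alternates between evaluating a policy and improving it. In a nonstationary MDP, neither step can be carried out exactly, because only a finite forecast of the data is available at any time. Ghate and Smith [9] overcame this by truncation. With discount factor $\lambda$ and costs in $[0,c]$, the periods after $m$ contribute at most
$$\tau_m=\frac{\lambda^m c}{1-\lambda}$$
in present value. A change of action that gains more than $\tau_m$ in the $m$-period problem is therefore a true improvement.

In a robust MDP, each transition law is chosen adversarially from an uncertainty set [11, 14]. Every dynamic programming update then requires a linear maximization over such a set, called an *inner problem*. Sinha and Ghate [17] extended the truncation method to this setting and proved that it converges. Their algorithm accepts arbitrary compact uncertainty sets, since it uses them only through inner problems.

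Two features of its improvement step appear wasteful. First, the backward recursion is redone whenever the forecast grows, so reaching period $M$ takes on the order of $SAM^2$ inner problems with $S$ states and $A$ actions. Second, the threshold $\tau_m$ ignores the transition data, so the algorithm may read many periods after an improvement is already assured. When the transition laws are known, the first $M$ periods can be read once and the best possible test evaluated from them. It is natural to ask whether the robust case allows similar savings.

We answer both questions in one model. A search has *tolerance* $\theta$ if it returns only improving changes, and stops as soon as the forecast guarantees a gain above $\theta\tau_m$. The step in [17] has tolerance one. Multiplying $\theta$ by $\lambda^r$ brings the deadline for acting on a given guaranteed gain forward by $r$ periods.

- **Longer forecasts (Theorem 3.10).** Fix $\lambda$ and $A$, let $S\ge\max\{M,128\}$, and let $M$ be large compared with $1+r$. A deterministic search whose deadline is $r\ge0$ periods later needs $\Theta(SM^2/(1+r))$ inner problems. In this range, the step in [17] is optimal up to a constant factor.
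- **Shorter forecasts (Theorem 3.11).** Let $S\ge4$ and $\tau_M\le c$. For every $\theta<1$, we determine the logarithm of the required work, up to a constant factor and logarithmic additive terms. For fixed $\lambda$, a deadline $r\ge1$ periods earlier costs $e^{\Theta(Sr)}$ inner problems, up to polynomial factors. A new test attains $\theta=1-\Theta(1/\sqrt S)$ with polynomial work, and this order is best possible.

These bounds are unconditional, and we know of no earlier lower bound for this step. The closest work on MDPs concerns forecast horizons. Bès and Lasserre [4] gave a stopping rule based on a tail bound, and Bean, Hopp and Duenyas [2] optimized over terminal values by integer programming. Recent complexity results for robust MDPs treat stationary problems, through iteration bounds [1, 19] or the hardness of certifying regret [8].

The case $\theta<1$ amounts to approximately maximizing a difference of monotone convex functions. Square-root thresholds are known for related problems on submodular set functions [15, 18]. For general convex bodies in dimension $d$, polynomially many queries decide containment only up to a factor of order $d/\log d$ [7]. Those results do not give the tradeoff proved here, but we use several established ideas:

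- resisting oracles, from Nemirovski and Yudin [13];
- a hidden random subset, as in Svitkina and Fleischer [18];
- packings of exposed points, as in Dudley [6], built with Behrend's pigeonhole argument [3];
- a potential modeled on proportional fairness [12].

## 2 Problem setup and algorithm

The states are $1,\dots,S$ and the actions are $1,\dots,A$, with $S,A\ge2$. The discount factor is $0<\lambda<1$, and the costs satisfy $0\le c_n(s,a,s')\le c$ for a known $c>0$. Let $\mathcal M$ be the set of probability mass functions (pmfs) on the states. Each triple $(n,s,a)$ has a nonempty compact uncertainty set $\mathcal P^a_{n,s}\subseteq\mathcal M$. We write $h_{\mathcal P}(y)=\max_{p\in\mathcal P}p\cdot y$, and all logarithms are natural. The worst-case costs of a deterministic Markovian policy $\pi$ are the bounded solution of
$$Q_n^\pi(s,a)=h_{\mathcal P^a_{n,s}}\big(c_n(s,a,\cdot)+\lambda v^\pi_{n+1}\big),\qquad v_n^\pi(s)=Q^\pi_n(s,\pi_n(s)).\tag{1}$$

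Periods are read in order. Reading period $n$ reveals its costs and gives access to its inner problems. Given $(n,s,a)$ and any $y\in\mathbb R^S$, a solver returns a maximizer of $p\cdot y$ over $\mathcal P^a_{n,s}$. The solver's rule for breaking ties is part of the instance. There is no other access to the uncertainty sets.

Fix $\pi$. A *pivot* is a triple $(n,s,a)$ with $a\ne\pi_n(s)$, and its *gain* is $\lambda^{n-1}(v_n^\pi(s)-Q^\pi_n(s,a))$. By monotonicity of (1), a pivot with positive gain lowers $\lambda^{n-1}v_n^\pi(s)$ by that amount and raises no cost-to-go. For $m\ge n$, the *guaranteed gain* $\Gamma_m$ of the pivot is its least gain over all instances with the same first $m$ periods.

A *search* is given $\pi$ and starts by reading period 1. After reading period $m$, it solves finitely many inner problems. It then either returns a pivot with $n\le m$ or reads period $m+1$. Given $\theta>0$, we say that a run *errs* if

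1. it returns a pivot whose gain is not positive, or
2. it reads period $m+1$ although some pivot has $\Gamma_m>\theta\tau_m$.

A deterministic search has tolerance $\theta$ if it never errs. A randomized search has tolerance $\theta$ if it errs with probability at most $1/3$ on every input. The *work* of a search is the largest number of inner problems it can solve before reading period $M+1$. Let $W(\theta)$ and $\widetilde W(\theta)$ be the least work of a deterministic and of a randomized search, respectively, with $S,A,M,\lambda$ understood. Clearly $\widetilde W\le W$. Our lower bounds take $\pi$ to prescribe action 1 everywhere, which is the initial policy of [17].

For $w\in[0,1]^S$, let $v^{m,w}$ and $Q^{m,w}$ be computed from (1) with terminal cost $v_{m+1}=cw/(1-\lambda)$. For a pivot with $n\le m$, put
$$D_m(w)=\lambda^{n-1}\big(v_n^{m,w}(s)-Q_n^{m,w}(s,a)\big),$$
$$G(w)=\frac{\lambda^{n-1}}{\tau_m}\big(v_n^{m,w}(s)-v_n^{m,0}(s)\big),\qquad F(w)=\frac{\lambda^{n-1}}{\tau_m}\big(Q_n^{m,w}(s,a)-Q_n^{m,0}(s,a)\big).$$
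Then
$$D_m(w)=D_m(0)-\tau_m\big(F(w)-G(w)\big).\tag{2}$$
The test in [17] is $D_m(0)>\tau_m$. Algorithm 1 applies this test less often when $\theta$ is large, and tries additional terminal costs when $\theta<1$.

---

**Algorithm 1** Search with tolerance $\theta$.

1. Set $g=\max\{0,\lfloor\log(\theta/2)/\log(1/\lambda)\rfloor\}$.
2. For $m=1,2,\dots$, read period $m$. If $g+1$ divides $m$, do the following for each pivot with $n\le m$.

   (a) If $\theta\ge1$, let $\mathcal W=\{0\}$.

   (b) If $\theta\le0.99$, let $\mathcal W=\{0,\theta,2\theta,\dots\}^S\cap[0,1]^S$.

   (c) If $0.99<\theta<1$, let $\epsilon=\max\{1-\theta,1/(100S)\}$ and
   $$\Phi(w)=\frac{G(w)}\epsilon+\frac1S\sum_{j=1}^S\psi(w_j),\qquad\psi(x)=\max\Big\{1-\frac{x}{18\epsilon},0\Big\}.$$
   Starting at $0$, take $N=\lceil S/\epsilon^4\rceil$ projected subgradient steps for $\Phi$ on $[0,1]^S$, with step size $\epsilon\sqrt{S/(4N)}$. Let $\bar w$ be the best iterate, counting $0$. Let $\mathcal W$ consist of $\bar w$ and all vectors $\frac12\mathbf 1_U$ with $|U|\le\lceil2160\epsilon^2S\rceil$.

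   (d) If $D_m(w)>\min\{\theta,1\}\,\tau_m$ for all $w\in\mathcal W$, return the pivot.

---

## 3 Complexity results

The main results are Theorems 3.10 and 3.11. We reach them through a sequence of lemmas, treating $\theta\ge1$ first. The following lemma records the structure of $F$ and $G$.

**Lemma 3.1.** *Each of $F$ and $G$ is a pointwise maximum of functions $p\cdot w-\beta$ with $p\in\mathcal M$ and $\beta\ge0$. Once $w=0$ has been evaluated, their values at any $w$ and a maximizing $p$ for each can be found with at most $Sm$ inner problems. The gain of the pivot equals $D_m(w)$ for some $w\in[0,1]^S$. Moreover,*
$$\Gamma_m=\min_{w\in[0,1]^S}D_m(w),\qquad|D_m(w)-D_m(0)|\le\tau_m.$$

*Proof.* Fix one pmf from each uncertainty set used in periods $n,\dots,m$. The resulting expected cost, multiplied by $\lambda^{n-1}$, is a constant plus $\tau_m\,p\cdot w$, where $p$ is the law of the state in period $m+1$. By backward induction, the robust cost is the maximum over these choices, and the maximizers of the inner problems attain it. Subtracting the value at $w=0$ gives the stated form. The recursion uses $S(m-n)+2\le Sm$ inner problems.

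It follows that $F$ and $G$ are convex and nondecreasing, with values in $[0,1]$ on $[0,1]^S$. Now (2) gives the bound on $D_m(w)-D_m(0)$.

Every continuation of the first $m$ periods has $v^\pi_{m+1}=cw/(1-\lambda)$ for some $w\in[0,1]^S$. Conversely, every such $w$ occurs: make each state $j$ absorbing after period $m$, with cost $cw_j$. □

In particular, the test of [17] has tolerance one. The next lemma shows what is saved by applying it less often.

**Lemma 3.2.** *For $\theta\ge1$, Algorithm 1 has tolerance $\theta$ and work at most $SAM^2/(g+1)$.*

*Proof.* A returned pivot has gain at least $D_m(0)-\tau_m>0$.

Suppose a pivot has $\Gamma_m>\theta\tau_m$. Let $m'\ge0$ be the largest multiple of $g+1$ not exceeding $m$. If $m'=m$, the pivot passes the test at $m$. Otherwise $g\ge1$, so $\theta\tau_m\ge2\tau_{m'}$ and the gain exceeds $2\tau_{m'}$. The gain is at most $\tau_{n-1}$, so $n\le m'$. Lemma 3.1 then gives $D_{m'}(0)>\tau_{m'}$, and the search has stopped by period $m'$.

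A single recursion with $SAm'$ inner problems tests all pivots at horizon $m'$. Summing over the multiples of $g+1$ up to $M$ gives the bound. □

The matching lower bound rests on a fact about subspaces.

**Lemma 3.3.** *Let $d\ge4$, and let $V\subseteq\mathbb R^d$ be a subspace of dimension at most $d/16$. For at least half of all $z\in\{-1,1\}^d$, there is $u\in V^\perp\cap[-1,1]^d$ with $u\cdot z\ge d/16$.*

*Proof.* By duality, the largest such $u\cdot z$ is the $\ell_1$ distance from $z$ to $V$. If this distance is below $d/16$, then $\{i:z_i=1\}$ differs in fewer than $d/16$ places from $\{i:y_i>0\}$ for some $y\in V$.

Any $\dim V+1$ coordinates satisfy a relation $\sum a_iy_i=0$ on $V$ with some $a_i>0$. On these coordinates, the set $\{i:a_i>0\}$ cannot equal $\{i:y_i>0\}$ for any $y\in V$. Hence the family of sets $\{i:y_i>0\}$ has VC dimension at most $d/16$. By Sauer's lemma [16], it has at most $\sum_{i\le d/16}\binom di\le(16e)^{d/16}$ members.

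The same sum bounds the number of sets within distance $d/16$ of a given one. At most $(16e)^{d/8}<2^{0.69d}\le2^{d-1}$ vectors $z$ are therefore exceptional. □

The next two lemmas share a construction. Put $d=\lfloor S/2\rfloor$ and $L=\lfloor M/2\rfloor$. Choose integers $b$ and $J$ with $Jb\le M/2$, and let $m_j=L+jb$. *Phase* $j$ consists of periods $m_{j-1}+1,\dots,m_j$, for $1\le j\le J$. A *base instance* is defined as follows.

- There are $d$ *signal states*, absorbing under every action. Signal state $i$ costs $c\,\xi_j(i)$ per period in phase $j$, where $\xi_j\in[0,1]^d$, and nothing outside the phases.
- There are $d$ *source states*. In periods $1,\dots,L$, each of their actions costs nothing and has the same uncertainty set $\mathcal P_0$, which consists of pmfs on the signal states.
- Source states after period $L$, and the leftover state if there is one, are absorbing and cost nothing.

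All gains in a base instance are zero, so a run that does not err returns no pivot.

Now alter one source state in one period $n\le L$, giving action 1 the set $\mathcal P_1$ and action $a$ the set $\mathcal P_2$, both on the signal states. Restricting $w$ to the signal states, the corresponding pivot has
$$D_{m_j}(w)=h_{\mathcal P_1}(x)-h_{\mathcal P_2}(x),\qquad x=\sum_{l\le j}(\tau_{m_{l-1}}-\tau_{m_l})\,\xi_l+\tau_{m_j}w.\tag{3}$$

**Lemma 3.4.** *Let $\theta\ge1$, and let $b$ be the least integer with $\lambda^{-b}\ge66\theta$. Then*
$$W(\theta)\ge\tfrac14\,dLJ,\qquad J=\min\{\lfloor S/128\rfloor,\lfloor M/(2b)\rfloor\}.$$

*Proof.* We may assume $J\ge1$, so that $1\le J\le d/64$. Let $\mathcal P_0=\{q\}$, where $q$ is uniform on the signal states. Call the $dL$ sets of action 1 at source states in periods $1,\dots,L$ the *targets*.

Suppose a deterministic search has work below $dLJ/4$. We choose $\xi_j=(\mathbf 1+z_j)/2$, with $z_j\in\{-1,1\}^d$, just before the search reads the first period of phase $j$.

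At that moment, at most $(32/d)(dLJ/4)\le dL/8$ targets have received more than $d/32$ inner problems. For each other target $T$, let $V_T$ be spanned by $\mathbf 1,z_1,\dots,z_{j-1}$ and the vectors submitted to $T$ so far, restricted to the signal states. Its dimension is at most $J+d/32\le d/16$. By Lemma 3.3 and averaging, we can choose $z_j$ so that at least $7dL/16$ targets $T$ have a vector
$$u_T\in V_T^\perp\cap[-1,1]^d\quad\text{with}\quad u_T\cdot z_j\ge d/16.$$

We claim that each of these targets receives an inner problem during phase $j$. If $T$ does not, replace it by the segment from $q$ to $q+u_T/d$. This is a set of pmfs, since $u_T\perp\mathbf 1$. Since $u_T\perp V_T$, the answer $q$ remains valid for every inner problem posed to $T$ before period $m_j+1$ is read. The search therefore reads that period in the altered instance too. But (3) gives, for every $w$,
$$D_{m_j}(w)\ge\frac{u_T\cdot x}d\ge\Big(\frac{\lambda^{-b}-1}{32}-1\Big)\tau_{m_j}>\theta\tau_{m_j}.$$
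So the search errs, which proves the claim.

The work is thus at least $7dLJ/16$, a contradiction. □

A different choice of $\mathcal P_0$ handles randomized searches. It loses a logarithm and gains the factor $A-1$.

**Lemma 3.5.** *Let $\theta\ge1$, and let $\tilde b$ be the least integer with $\lambda^{-\tilde b}\ge4\theta M$. Then*
$$\widetilde W(\theta)\ge\tfrac16(A-1)\,dLJ,\qquad J=\min\{\lfloor S/4\rfloor,\lfloor M/(2\tilde b)\rfloor\}.$$

*Proof.* Assume $J\ge1$ and use phases of length $\tilde b$. Label $2J$ of the signal states as $(i,\pm1)$, for $1\le i\le J$. For $\rho\in\{-1,1\}^J$, let $p^\rho$ be uniform on the states $(i,\rho_i)$. Let $\mathcal P_0$ be the convex hull of these pmfs, with a fixed solver that always returns some $p^\rho$. For $\sigma\in\{-1,1\}^J$, let $\xi_j$ be the indicator of the state $(j,\sigma_j)$. The targets are now the $(A-1)dL$ sets of actions $2,\dots,A$ at source states in periods $1,\dots,L$.

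Say that an inner problem *serves* $j$ if it is posed before period $m_j+1$ is read and its answer $p^\rho$ has $\rho_i=\sigma_i$ for all $i\le j$.

Fix $\sigma$, $j$ and a target $T$. Replace $T$ by the convex hull of those $p^\rho$ with $\rho_i\ne\sigma_i$ for some $i\le j$. Keep the solver's answers whenever they belong to the new set. For any remaining $p^\rho$, correcting one such sign increases $p^\rho\cdot x$ in (3) by at least
$$\frac{\tau_{m_{j-1}}-2\tau_{m_j}}J>\theta\tau_{m_j}.$$
Thus $\Gamma_{m_j}>\theta\tau_{m_j}$ in the altered instance.

Run the search on the base and altered instances with the same random bits. If no inner problem on $T$ serves $j$ in the base run, the two runs agree until they stop or read period $m_j+1$. One of them must then err. Hence, in the base run, some inner problem on $T$ serves $j$ with probability at least $1/3$.

Now let $\sigma$ be uniformly random. Consider an inner problem posed during phase $i$, where $i=0$ means before phase 1. It and its answer depend only on the random bits and $\sigma_1,\dots,\sigma_i$. It serves no $j<i$, and it serves $j\ge i$ with conditional probability at most $2^{-(j-i)}$. So it serves at most two indices in expectation. Summing over $T$ and $j$, twice the work is at least $(A-1)dLJ/3$. □

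We turn to $\theta<1$, and write
$$\Psi=S(1-\theta)^2\log\frac1{\theta(1-\theta)}.$$
Below, $C$ denotes a sufficiently large absolute constant. The main point of the next lemma is that a very harmful terminal cost can be detected either at $\bar w$ or on a small set of states.

**Lemma 3.6.** *For $\theta<1$, Algorithm 1 has tolerance $\theta$ and work at most $AM^3S^Ce^{C\Psi}$.*

*Proof.* Here $g=0$, so a pivot with $\Gamma_m>\theta\tau_m$ passes the test at $m$. By (2), every returned pivot has positive gain provided that
$$\max_{[0,1]^S}(F-G)\le\max_{\mathcal W}(F-G)+\theta.\tag{4}$$
In case (b), rounding $w$ down to the grid lowers $F$ by at most $\theta$ and does not raise $G$. This proves (4).

In case (c), we have $\epsilon\le1/100$ and $1-\epsilon\le\theta$. Also $0\in\mathcal W$ and $F-G\le1$. It therefore suffices to assume that $F(w^*)-G(w^*)>1-\epsilon$ for some $w^*$, and to find $w\in\mathcal W$ with $F(w)-G(w)\ge\epsilon$.

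The assumption gives $G(w^*)<\epsilon$. Let $p\cdot w-\beta$ be an affine piece of $F$ that is attained at $w^*$. Then $\beta<\epsilon$ and $p\cdot(\mathbf 1-w^*)<\epsilon$. With $R=\{j:w_j^*\ge1/2\}$, we obtain
$$F(w)\ge p\cdot w-\epsilon\ \text{ for all }w,\qquad p(R)\ge1-2\epsilon.\tag{5}$$

The subgradients of $\Phi$ used in step (c) have Euclidean norm at most $2/\epsilon$, and the cube has diameter $\sqrt S$. With these bounds and our step size, the best of $N$ projected subgradient iterates is within $(2/\epsilon)\sqrt{S/N}$ of optimal [5, Theorem 3.2]. So $\Phi(\bar w)\le\min\Phi+2\epsilon$. Also $\Phi(\bar w)\le\Phi(0)=1$, which gives $G(\bar w)\le\epsilon$.

Let $B=\{j\in R:\bar w_j<9\epsilon\}$. To bound its size, put $t=36\epsilon$ and $w'=(1-t)\bar w+tw^*$. By convexity, moving from $\bar w$ to $w'$ raises $G/\epsilon$ by at most $t$, and raises each $\psi$ term by at most $t$. For $j\in B$, we have $w'_j\ge18\epsilon$, so that term falls from at least $1/2$ to zero. Therefore
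$$\Phi(\bar w)-2\epsilon\le\Phi(w')\le\Phi(\bar w)+2t-\frac{|B|}{2S},$$
and hence $|B|\le180\epsilon S$.

If $p(R\setminus B)\ge1/3$, then (5) gives $F(\bar w)\ge2\epsilon$, and $\bar w$ is the required vector.

Otherwise $p(B)\ge1/2$. Let $U$ consist of the $\lceil12\epsilon|B|\rceil$ elements of $B$ with the largest $p_j$. Then $p(U)\ge6\epsilon$, and $w=\frac12\mathbf 1_U$ belongs to $\mathcal W$. We have $F(w)\ge2\epsilon$ by (5), and $G(w)\le\epsilon$ because $w\le w^*$. This proves (4).

It remains to count the work. There are at most $SAM^2$ pairs of a pivot and a horizon, and each evaluation takes at most $SM$ inner problems. In case (b), $|\mathcal W|\le(2/\theta)^S\le e^{C\Psi}$. In case (c), $N=O(S^5)$. With $k=\lceil2160\epsilon^2S\rceil$, the number of sets $U$ is
$$\sum_{i\le k}\binom Si\le\epsilon^{-2k}(1+\epsilon^2)^S\le\epsilon^{-2}\exp\big(4321\,\epsilon^2S\log(1/\epsilon)\big).$$
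Finally, $\epsilon^{-1}\le100S$ and $\epsilon^2S\log(1/\epsilon)\le\Psi+1$. □

The lower bounds for $\theta<1$ follow from a general principle: a pivot cannot be accepted until harmful alternatives have been ruled out.

**Lemma 3.7.** *Suppose $\tau_M\le c$ and $\theta<\Delta\le1$. Let $\mathcal P_0$ be an uncertainty set with solver $q(\cdot)$. Let $(\mathcal P_1,\mathcal P_2)$ be a random pair of uncertainty sets such that:*

1. *there is always a $w^*\in[0,1]^S$ with $h_{\mathcal P_2}(w^*)-h_{\mathcal P_1}(w^*)\ge\Delta$;*
2. *for every $y$, with probability at least $1-\delta$, the pmf $q(y)$ belongs to both sets and maximizes $p\cdot y$ over each.*

*Then $\widetilde W(\theta)\ge1/(3\delta)$.*

*Proof.* In state 1 in period 1, give every action the set $\mathcal P_0$. Let action 2 cost nothing and the others cost $\Delta\tau_M\le c$. Everywhere else, let the state be absorbing at zero cost. The only pivot with positive gain is $(1,1,2)$, and it has $\Gamma_m=\Delta\tau_M$ for all $m$. Since $\Delta>\theta$, the search returns it before reading period $M+1$ with probability at least $2/3$.

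Now give action 2 the set $\mathcal P_2$ and the other actions the set $\mathcal P_1$. Let the solvers return $q(y)$ whenever it is valid. After period $M$, let state $j$ cost $cw_j^*$ per period. The gain of the pivot becomes
$$\Delta\tau_M+\tau_M\big(h_{\mathcal P_1}(w^*)-h_{\mathcal P_2}(w^*)\big)\le0.$$

Let $K$ be the work of the search. For fixed random bits, all answers in the original run up to period $M$ remain valid with probability at least $1-K\delta$. So the search errs on the random altered instance with probability at least $2/3-K\delta$. This must be at most $1/3$. □

Two distinct point masses, with $\delta=1$, show that $\widetilde W(\theta)\ge1$ whenever $\theta<1$ and $\tau_M\le c$. The next lemma gives the right exponent for $\theta$ near one.

**Lemma 3.8.** *Suppose $\tau_M\le c$, $0<\eta\le10^{-3}$, $\eta S\ge16$ and $\theta\le1-3\eta$. Then*
$$\widetilde W(\theta)\ge\frac1{3S}\exp\Big(\frac{\eta^2S\log(1/\eta)}{64}\Big).$$

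*Proof.* Put $k=\lfloor\eta S/8\rfloor\ge\eta S/16$ and $\ell=\lceil\sqrt\eta\,S\rceil\le2\sqrt\eta\,S$. Write $u_U$ for the uniform pmf on $U$. Let $\mathcal K=\{p\in\mathcal M:p_j\le1/\ell\text{ for all }j\}$, and let $R$ be a uniformly random set of $k$ states. Using Minkowski sums, define
$$\mathcal P_0=\eta\mathcal M+(1-\eta)\mathcal K,$$
$$\mathcal P_1=\eta\mathcal M+(1-\eta)\{p\in\mathcal K:p(R)\le\eta\},\qquad\mathcal P_2=\operatorname{conv}(\mathcal P_0\cup\{u_R\}).$$
The set $\mathcal P_1$ is nonempty because $k+\ell\le S$. At $w^*=\mathbf 1_R$, we have $h_{\mathcal P_2}=1$ and $h_{\mathcal P_1}\le2\eta$. So we may take $\Delta=1-2\eta$ in Lemma 3.7.

Given $y$, let $U_i$ contain the indices of its $i$ largest coordinates, with ties broken by index. Let $q(y)=\eta u_{U_1}+(1-\eta)u_{U_\ell}$, which is a maximizer over $\mathcal P_0$. Suppose that
$$|R\cap U_\ell|\le\eta\ell,\qquad|R\cap U_i|\le k\max\{\eta,i/\ell\}\quad(1\le i<\ell).\tag{6}$$
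The first inequality puts $q(y)$ in $\mathcal P_1\subseteq\mathcal P_0$, so it is a maximizer there. Since $q(y)$ assigns mass $\eta+(1-\eta)\min\{1,i/\ell\}$ to $U_i$, the other inequalities show that $u_R$ assigns no more mass than $q(y)$ to any $U_i$. Summation by parts gives $u_R\cdot y\le q(y)\cdot y$. Hence $q(y)$ is also a maximizer over $\mathcal P_2$.

A hypergeometric variable $X$ with mean $\mu$ satisfies $\Pr(X\ge x)\le(e\mu/x)^x$ for $x\ge\mu$ [10]. The first inequality in (6) therefore fails with probability at most
$$(e/8)^{\eta\ell}\le\exp(-\eta^{3/2}S).$$
For each of the others, the ratio of the mean to the threshold is at most $\ell/S\le2\sqrt\eta$, and the threshold is at least $\eta k$. As $2e\sqrt\eta\le\eta^{1/4}$, each fails with probability at most
$$\eta^{\eta k/4}\le\exp\big(-\eta^2S\log(1/\eta)/64\big).$$
This last bound also exceeds $\exp(-\eta^{3/2}S)$. A union bound over the $\ell\le S$ inequalities, followed by Lemma 3.7, completes the proof. □

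For small $\theta$, we instead use a polytope with many well-separated vertices.

**Lemma 3.9.** *Suppose $\tau_M\le c$, and let $K\ge2$ be an integer with $\theta<1/(2K^2)$. Then*
$$\widetilde W(\theta)\ge\frac{K^{S-3}}{3S^2\,5^S}.$$

*Proof.* On $\{1,\dots,K\}^S$, the coordinate sum takes at most $SK$ values and the squared Euclidean norm takes at most $SK^2$ values. Thus at least $K^{S-3}/S^2$ vectors share a sum $\sigma\le SK$ and a norm.

The number of integer vectors with squared norm below $S$ is at most $e^S(\sum_{i\in\mathbb Z}e^{-i^2})^S\le5^S$. Greedy selection therefore gives a subfamily $Z$ with $|Z|\ge K^{S-3}/(S^25^S)$ and pairwise squared distances at least $S$. We may assume $|Z|\ge2$, since $\widetilde W\ge1$.

Let $\mathcal P_0=\mathcal P_2=\operatorname{conv}\{z/\sigma:z\in Z\}$, with a solver that always returns one of the points $z/\sigma$. Choose $z\in Z$ uniformly, and let $\mathcal P_1$ be the convex hull of the other points. With $w^*=z/K$, every $z'\ne z$ in $Z$ satisfies
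$$\frac{z-z'}\sigma\cdot w^*=\frac{\|z-z'\|^2}{2\sigma K}\ge\frac1{2K^2}.$$
An answer becomes invalid only if it is $z/\sigma$. Apply Lemma 3.7 with $\Delta=1/(2K^2)$ and $\delta=1/|Z|$. □

**Theorem 3.10** (Longer forecasts)**.** *Let $\theta\ge1$ and $S\ge\max\{M,128\}$, and define $b$ and $\tilde b$ as in Lemmas 3.4 and 3.5. There is a constant $C_\lambda$, depending only on $\lambda$, such that*
$$\frac{SM^2}{C_\lambda(1+\log\theta)}\le W(\theta)\le\frac{C_\lambda SAM^2}{1+\log\theta}\qquad\text{if }M\ge2b,$$
$$\widetilde W(\theta)\ge\frac{SAM^2}{C_\lambda\log(2\theta M)}\qquad\text{if }M\ge2\tilde b.$$

*Proof.* For fixed $\lambda$, both $g+1$ and $b$ are of order $1+\log\theta$, and $\tilde b$ is of order $\log(2\theta M)$. Under the hypotheses, $J\ge M/(256b)$ in Lemma 3.4 and $J\ge M/(8\tilde b)$ in Lemma 3.5. Combine these lemmas with Lemma 3.2. □

When $\theta\ge M\ge2\tilde b$, the bounds match for randomized searches as well, including the dependence on $A$.

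**Theorem 3.11** (Shorter forecasts)**.** *There is an absolute constant $C$ such that, whenever $S\ge4$, $0<\theta<1$ and $\tau_M\le c$,*
$$S^{-C}e^{\Psi/C}\le\widetilde W(\theta)\le W(\theta)\le AM^3S^Ce^{C\Psi},\qquad\Psi=S(1-\theta)^2\log\frac1{\theta(1-\theta)}.$$
*In particular, fix $\lambda$, $A$ and $M$ with $\tau_M\le c$, and let $\theta_S\in(0,1)$. Tolerance $\theta_S$ is attainable with work polynomial in $S$ if and only if $\sqrt S\,(1-\theta_S)$ is bounded.*

*Proof.* The upper bound is Lemma 3.6. For the lower bound, we distinguish three ranges.

If $\theta\ge0.997$, put $\eta=(1-\theta)/3$. Then $\Psi\le9\eta^2S\log(1/\eta)$. Lemma 3.8 gives the claim when $\eta S\ge16$. Otherwise $\Psi=O(1)$, and $\widetilde W\ge1$ suffices.

If $5^{-24}\le\theta<0.997$, then $\Psi=O(S)$. Use Lemma 3.8 with $\eta=10^{-3}$ when $S\ge16000$, and $\widetilde W\ge1$ for smaller $S$.

If $\theta<5^{-24}$, take $K=\lfloor1/(2\sqrt\theta)\rfloor\ge\theta^{-1/3}$. Since $S-3\ge S/4$, Lemma 3.9 gives $\widetilde W\ge\theta^{-S/24}/(3S^2)$. In this range, $\Psi\le2S\log(1/\theta)$.

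For the last statement, put $a_S=\sqrt S\,(1-\theta_S)$. If $a_S$ is bounded, then $\Psi=O(\log S)$. In general, $\Psi\ge\frac14a_S^2\log S$ when $1-\theta_S\le S^{-1/4}$, and $\Psi\ge\sqrt S\log4$ otherwise. So $\Psi/\log S$ is unbounded whenever $a_S$ is. □

Finally, changing the tolerance does not affect the convergence established in [17].

**Proposition 3.12** (Convergence)**.** *Generate policies $\pi^k$ by repeatedly applying the pivot returned by a deterministic search of tolerance $\theta$. If some search never returns, its policy is optimal. Otherwise $v^{\pi^k}$ decreases pointwise to the optimal cost $v^*$, and in each fixed period the actions of $\pi^k$ are eventually optimal.*

*Proof.* Suppose the search for $\pi$ reads period $m+1$. By Lemma 3.1, every pivot with $n\le m$ has gain at most $(\theta+2)\tau_m$. Put $e_n=\max_s\lambda^{n-1}(v_n^\pi(s)-v_n^*(s))$. Comparing $\pi$ with an optimal action in (1) gives $e_n\le(\theta+2)\tau_m+e_{n+1}$ for $n\le m$. Also $e_{m+1}\le\tau_m$. Thus
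$$e_n\le\big((\theta+2)m+1\big)\tau_m\qquad(n\le m),\tag{7}$$
and the right side tends to zero. This proves the first claim.

A pivot returned at horizon $m$ has $\Gamma_m>0$, because the run is the same under every continuation. For any fixed $m_0$, only finitely many values of $\Gamma_m$ occur with $m\le m_0$, over all policies and pivots. Each iteration that stops by period $m_0$ therefore lowers the nonnegative, nonincreasing sum $\sum_{n\le m_0}\sum_s\lambda^{n-1}v_n^{\pi^k}(s)$ by at least a fixed positive amount. There are finitely many such iterations, so the horizons tend to infinity, and (7) gives value convergence.

A suboptimal action at $(n,s)$ keeps $v_n^{\pi^k}(s)$ above $v_n^*(s)$ by a fixed amount. It is therefore used only finitely often. □

The lower bounds also apply to procedures that change many actions at once, provided the returned policy must be nowhere worse and somewhere better than $\pi$. The base instances admit no such policy. In Lemma 3.7, any such policy must use action 2 in state 1 in period 1.

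Theorem 3.11 does not reflect a shortage of forecast data. In the instance of Lemma 3.7, the first period already guarantees the gain, and the whole difficulty lies in verifying this. By contrast, if the uncertainty sets are known to be singletons, $SAM$ inner problems reveal all the data. Then $D_m$ is affine and $\Gamma_m$ is easily computed exactly.

Our results concern access through inner problems, and explicit descriptions of particular uncertainty sets may permit faster searches. They also leave open the work required at $\theta=1$ when $S$ is fixed and $M$ grows. In that regime our lower bounds are only linear in $M$, while the upper bound remains quadratic.

## References

[1] A Asadi, K Chatterjee, E Goharshady, M Karrabi, A Montaseri, and C Pagano. Strongly polynomial time complexity of policy iteration for $L_\infty$ robust MDPs. arXiv:2601.23229, 2026.

[2] J C Bean, W J Hopp, and I Duenyas. A stopping rule for forecast horizons in nonhomogeneous Markov decision processes. *Operations Research*, 40(6):1188–1199, 1992.

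[3] F A Behrend. On sets of integers which contain no three terms in arithmetical progression. *Proceedings of the National Academy of Sciences*, 32:331–332, 1946.

[4] C Bès and J B Lasserre. An on-line procedure in discounted infinite-horizon stochastic optimal control. *Journal of Optimization Theory and Applications*, 50:61–67, 1986.

[5] S Bubeck. Convex optimization: algorithms and complexity. *Foundations and Trends in Machine Learning*, 8:231–357, 2015.

[6] R M Dudley. Metric entropy of some classes of sets with differentiable boundaries. *Journal of Approximation Theory*, 10:227–236, 1974.

[7] F Eisenbrand, T Rothvoss, M Russo, and R Skorupinski. Optimal zonotope containment via adaptive Gaussian sampling. arXiv:2605.04183, 2026.

[8] K Engelen, S Junges, G A Pérez, and M Suilen. Adaptive policy portfolios for robust Markov decision processes. arXiv:2608.17929, 2026.

[9] A Ghate and R L Smith. A linear programming approach to nonstationary infinite-horizon Markov decision processes. *Operations Research*, 61(2):413–425, 2013.

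[10] W Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30, 1963.

[11] G N Iyengar. Robust dynamic programming. *Mathematics of Operations Research*, 30(2):257–280, 2005.

[12] F P Kelly, A K Maulloo, and D K H Tan. Rate control for communication networks: shadow prices, proportional fairness and stability. *Journal of the Operational Research Society*, 49:237–252, 1998.

[13] A S Nemirovski and D B Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[14] A Nilim and L El Ghaoui. Robust control of Markov decision processes with uncertain transition matrices. *Operations Research*, 53(5):780–798, 2005.

[15] P Perrault, J Healey, Z Wen, and M Valko. On the approximation relationship between optimizing ratio of submodular (RS) and difference of submodular (DS) functions. arXiv:2101.01631, 2021.

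[16] N Sauer. On the density of families of sets. *Journal of Combinatorial Theory, Series A*, 13:145–147, 1972.

[17] S Sinha and A Ghate. Policy iteration for robust nonstationary Markov decision processes. *Optimization Letters*, 10:1613–1628, 2016.

[18] Z Svitkina and L Fleischer. Submodular approximation: sampling-based algorithms and lower bounds. *SIAM Journal on Computing*, 40(6):1715–1737, 2011.

[19] H Zhong and Y Ye. Linear programming representations and strongly polynomial algorithms for robust Markov decision processes. arXiv:2610.02131, 2026.
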